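\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,array,booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcolumntype{T}{>{\ttfamily}c}
\newcommand{\pt}[1]{\texttt{#1}}

\title{A Note on a One-Avatar Proof that Xiangqi and Janggi\\ Are EXPTIME-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang proved in 2019 that Xiangqi (Chinese Chess) and Janggi (Korean Chess) are
EXPTIME-complete. We give a simpler proof. The problem is to decide whether Red
has a forced win in a given $n\times n$ position, which need not be reachable
from an opening position; endless play counts as a draw. Our reduction has one
avatar, an empty point that travels through a nearly full board by horse moves.
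Apart from wires and a final checkmate it uses three small gadgets, and the same
diagrams serve for both games.
\end{abstract}

\noindent\textbf{\textit{Index terms---}} Xiangqi, Janggi, hardness framework,
EXPTIME-complete

\section{Introduction}

Xiangqi and Janggi are two closely related relatives of Chess. Zhang
\cite{zhang} showed that both are EXPTIME-complete on $n\times n$ boards. That
proof is a race between a red cannon and a black cannon. It needs six kinds of
doors, one-way gadgets, crossovers and a synchronization gadget. These are built
separately for the two games, and the doors occupy about 25 files and more than
30 ranks. Each door comes with a list of improper moves that have to be refuted.

This note proves the same theorem with much less machinery, by three changes.
First, Black has no avatar. Black only blocks one of two exits at certain forks,
so nothing has to be synchronized. Second, the avatar is an empty point, moved by
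horses. Horse moves can be blocked, and this makes every path one-way at no cost.
Third, while Black defends as intended, Red has no improper moves at all. This is
verified by looking at six points around each diagonal pair of vacant points. Our
largest gadget has 16 files and 10 ranks, and it is also the crossover.

As in \cite{zhang}, a position may contain any number of pieces, and we do not
ask whether it is reachable. We use $3\times3$ palaces, and endless play is a
draw. Section 2 surveys earlier work. Section 3 defines a framework with three
gadgets and proves it EXPTIME-hard. Section 4 builds the gadgets on the board and
proves the theorem. Section 5 concludes.

\section{Previous Work}

In 1979, Stockmeyer and Chandra \cite{sc} gave several EXPTIME-complete games on
Boolean formulas. One of them, $G_6$, is the only hardness result used below.
Formula games were the source of the EXPTIME-hardness proofs for Chess
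\cite{chess} and Checkers \cite{checkers}.

Gao and Xu \cite{gaoxu} proposed such a reduction for Xiangqi. In 2019, Zhang
\cite{zhang} reported an error in it and gave the proof described above, which is
the closest work to ours. In 2026, Li, Zhang and Yang \cite{lzy} proved that
winning Xiangqi by consecutive checks is NP-hard, with an enlarged palace.

Several of our ideas are borrowed. Reductions with an avatar and doors come from
Viglietta \cite{viglietta} and Aloupis et al.\ \cite{nintendo}. That a door with
crossing paths is a crossover is familiar from \cite{doors}, and two-player games
with one shared avatar appear in \cite{trains}. Walls of blocked horses and
elephants, protected by rooks, are used in \cite{zhang}. In 2020, Brunner et al.\
\cite{helpmate} proved helpmate Chess PSPACE-complete by moving a vacancy through
a jammed position of one colour, while the other colour makes waiting moves. We
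use that idea too. Our basic move, in which one vacancy jumps over another,
resembles the pebble games of Kasai, Adachi and Iwata \cite{pebble}.

\section{Hardness Framework}

\subsection{Gadgets and Networks}

A single avatar moves through gadgets of three kinds. Their entrances and exits
are called \emph{ports}.

\medskip\noindent\textbf{Junction gadget.}
There are two entrances and two exits. Red chooses the exit.

\medskip\noindent\textbf{Fork gadget.}
There are one entrance and two exits. Black chooses the exit.

\medskip\noindent\textbf{Door gadget.}
A door is open or closed. It has a one-way \emph{traverse path}, which can be
passed exactly when the door is open. It also has a \emph{control entrance},
which can always be used. From there Red chooses the \emph{opening exit}, which
leaves the door open, or the \emph{closing exit}, which leaves it closed.

\medskip
A \emph{network} consists of gadgets, initial states for the doors, and arcs from
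exits to entrances, with at most one arc at each port. One junction entrance is
the start, and one exit is the finish. Any other exit without an arc is a dead
end. Red wins if the avatar reaches the finish. Trees of junctions merge and
split any number of arcs, so we use merging and branching freely.

\subsection{EXPTIME-hardness of the Framework}

An instance of $G_6$ consists of disjoint sets of variables $X$ and $Y$, an
initial assignment, and a CNF formula $F=C_1\wedge\dots\wedge C_m$. Players I and
II alternate, and Player I begins. On each turn Player I changes at most one
variable of $X$, or Player II changes at most one variable of $Y$. Player I wins
if $F$ ever becomes true. Deciding whether Player I has a forced win is
EXPTIME-complete \cite{sc}; see also \cite[Section 3]{kinnersley}.

We may assume that $X$ and $Y$ are nonempty. A move then consists of choosing a
literal $\ell$ over one's own variables and making it true, since a literal that
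is already true gives a pass. Write $\alpha[\ell]$ for the result of this move
from the assignment $\alpha$. As Player I may pass, it is enough to test $F$
after the moves of Player I.

\medskip\noindent\textbf{Variables.}
Each variable has a hub. Each of its two literals $\ell$ has a \emph{row} of
doors $D_0(\ell),\dots,D_m(\ell)$, a \emph{key} door $K(\ell)$, an entrance
$\mathrm{in}(\ell)$ and an exit $\mathrm{out}(\ell)$. They are connected as
follows, where ``leads to a door'' refers to its control entrance.
\begin{enumerate}
\item The hub leads to $D_0(\ell)$. Along a row, a closing exit leads to the next
door and an opening exit leads to the previous door. The opening exit of
$D_0(\ell)$ leads to the hub.
\item The closing exit of $D_m(\neg\ell)$ leads through the traverse path of
$K(\ell)$, and then to $K(\ell)$.
\item The entrance $\mathrm{in}(\ell)$ leads to $K(\ell)$. The opening exit of
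$K(\ell)$ leads to the hub. Its closing exit leads through the traverse path of
$D_0(\ell)$ to $\mathrm{out}(\ell)$.
\end{enumerate}
The doors are \emph{sound} for $\alpha$ if all keys, and all doors in the rows of
false literals, are closed. They are \emph{exact} for $\alpha$ if, in addition,
all doors in the rows of true literals are open.

\begin{lemma}\label{lem:set}
Let the avatar enter at $\mathrm{in}(\ell)$.
\begin{enumerate}
\item[(a)] If the doors are exact for $\alpha$, Red can reach
$\mathrm{out}(\ell)$ with the doors exact for $\alpha[\ell]$.
\item[(b)] If the doors are sound for $\alpha$, the avatar can leave the variable
only at $\mathrm{out}(\ell)$, and the doors are then sound for $\alpha[\ell]$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Red opens $K(\ell)$, walks out to $D_m(\ell)$, and returns to the hub, which
opens the row of $\ell$. Red then walks out along the row of $\neg\ell$, which
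closes it. Finally Red traverses $K(\ell)$, closes it, and traverses $D_0(\ell)$.

(b) From inside the variable, the control entrance of $K(\neg\ell)$ can be
reached only through its own traverse path, which is closed. So this key stays
closed and $\mathrm{out}(\neg\ell)$ cannot be reached. Suppose the avatar reaches
$\mathrm{out}(\ell)$. It has just closed $K(\ell)$. If it never visited the hub,
no row has changed, and $\ell$ was already true because $D_0(\ell)$ is open.
Otherwise, after its last visit to the hub, it walked to the far end of the row
of $\neg\ell$. Its last departure from each door of that row was then by the
closing exit.
\end{proof}

\noindent\textbf{Rounds.}
The doors are initially exact for the initial assignment. The avatar starts at a
point $A$, which branches to $\mathrm{in}(\ell)$ for all literals over $X$. The
corresponding exits merge at a point $B$. From $B$, Red may enter a binary tree
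of forks, whose leaves are the entrances $\mathrm{in}(\ell)$ of the literals over
$Y$. The corresponding exits lead back to $A$. Alternatively, Red may go from $B$
to the \emph{check}, a series of $m$ stages ending at the finish. Stage $j$
consists of the traverse paths of the doors $D_j(\ell)$, $\ell\in C_j$, in
parallel.

\begin{proposition}\label{prop:net}
Deciding whether Red has a forced win in a network is EXPTIME-hard.
\end{proposition}

\begin{proof}
The network above is built in polynomial time. If Player I has a winning
strategy, Red follows it and keeps the doors exact by Lemma~\ref{lem:set}(a).
Once $F$ is true at $B$, Red passes the check. Otherwise Player II has a strategy
that keeps $F$ false forever, and Black follows it in the tree of forks. By
Lemma~\ref{lem:set}(b), the doors are sound whenever the avatar is at $B$. All
doors of some stage are then closed, so Red cannot pass the check.
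\end{proof}

\section{Complexity of Xiangqi and Janggi}

The board has $n\times n$ points, with Red at the bottom. Each player has one
general, confined to a $3\times3$ palace in the middle of the back ranks. In
Xiangqi a river separates the two halves, and an elephant may stand on any point
of its own half. We need the following rules.
\begin{itemize}
\item A horse takes one orthogonal step onto an empty point, its \emph{leg}, and
then one diagonal step outward.
\item A Xiangqi elephant takes two equal diagonal steps. A Janggi elephant takes
one orthogonal step and then two equal diagonal steps outward. The intermediate
points must be empty.
\item A soldier takes one step forward. It may also step sideways in Janggi, and
in Xiangqi once it has crossed the river.
\item Outside the palaces, a rook moves as in Chess. A general takes one step
along a line of its palace.
\item All these pieces capture as they move. In Janggi a player who is not in
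check may pass. In Xiangqi a player without a legal move loses.
\end{itemize}
The rules on facing generals will never apply. Endless play is a draw. The
decision problem asks whether Red, to move, has a forced win.

\subsection{Moves on a Full Board}

A \emph{pair} consists of two diagonally adjacent points, one empty and the other
empty or occupied by Black. A pair has two \emph{ends} (E) and four \emph{flanks}
(F), placed as follows around its points (x), up to reflection.
\begin{center}\ttfamily
\begin{tabular}{cccc}
  &   & F & E\\
  &   & x & F\\
F & x &   &  \\
E & F &   &
\end{tabular}
\end{center}

\begin{lemma}\label{lem:pair}
A red horse can move only from a flank of a pair, using the adjacent point of the
pair as its leg and landing on the other point. If every end of every pair holds
a red piece, which in Xiangqi is not an elephant, then no red elephant can move.
\end{lemma}

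\begin{proof}
The leg and the destination of a horse form a pair. The intermediate point and
the destination of a Xiangqi elephant form a pair, and the elephant starts on an
end. The two intermediate points of a Janggi elephant form a pair, and the
elephant lands on an end.
\end{proof}

The network will be built in Red's half from \emph{nodes}, which hold red horses,
and \emph{pivots}, which are empty. The avatar is an empty node. Suppose it is at
$P$, and $P+(1,1)$ is empty. A horse on $P+(2,1)$ or $P+(1,2)$ can then jump to
$P$. This moves the avatar to the node that the horse has left, and we call it a
\emph{step} in direction $\nearrow$. Steps in the other three diagonal directions
are defined by rotation.

In the figures, digits and lower-case letters other than \pt{o} are nodes. The
remaining symbols are these.
\begin{center}
\begin{tabular}{Tl@{\qquad}Tl}
o & pivot & R & red rook\\
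. & red elephant & S & red soldier in Xiangqi, red elephant in Janggi\\
{*} & red horse, not a node & U M V & the three \emph{posts} of one black soldier
\end{tabular}
\end{center}

\subsection{Gadgets}

Only one node is empty at a time, apart from the nodes \pt{w} and \pt{z} of the
doors. So every pair contains a pivot, a post, \pt{w} or \pt{z}. All pairs are
therefore found by inspecting the diagonal neighbours of these points. We list
them next to each figure. The row ``\pt{b}$\,\nearrow$'' describes the pair
formed by \pt{b} and its neighbour in that direction. It gives the rear and front
ends, then the two rear flanks and the two front flanks.

By Lemma~\ref{lem:pair}, only three things need to be read from each row:
\begin{enumerate}
\item[(i)] each end is \pt{*}, \pt{S} or an occupied node;
\item[(ii)] no flank is \pt{*};
\item[(iii)] each occupied node on a flank gives one of the stated steps.
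\end{enumerate}

\noindent\textbf{Wire.}
A wire in direction $\nearrow$ has nodes $P_0,P_1,\dots$, where each difference
$P_{i+1}-P_i$ is $(2,1)$ or $(1,2)$, and pivots $P_i+(1,1)$. Measure $x+y$ from
$P_0$. It is $3i$ at the node $P_i$ and $3i+2$ at the pivot $P_i+(1,1)$. Diagonal
neighbours differ in $x+y$ by $0$ or $\pm2$, so the only pairs are
$\{P_i,P_i+(1,1)\}$. The ends of this pair have values $3i-2$ and $3i+4$, and its
flanks have values $3i-1$ and $3i+3$. Modulo $3$, we see that no end of a pair is
a node, a pivot or a flank of any pair. Put \pt{*} on the ends and elephants on
the other surrounding points. Then (i)--(iii) hold, and the only step from $P_i$
is to $P_{i+1}$. Wires may be rotated.

\begin{figure}[htbp]
\centering
\begin{minipage}{0.33\linewidth}
\begin{verbatim}
. * . . . . . * .
. 4 o . . . o e .
. . * 3 . d * . .
. . . o * o . . .
. . . o c o . . .
. . b * . * 2 . .
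. * o . . . o * .
. a . . . . . 1 .
* . . . . . . . *
\end{verbatim}
\end{minipage}
\begin{tabular}{TTT}
\toprule
\textrm{pair} & \textrm{ends} & \textrm{flanks}\\
\midrule
a$\,\nearrow$ & * * & .~.~.~b\\
b$\,\nearrow$ & * * & .~o~c~o\\
c$\,\nearrow$ & * * & o~.~.~d\\
d$\,\nearrow$ & * * & .~o~e~.\\
\bottomrule
\end{tabular}
\caption{Junction gadget. The other four pairs are mirror images of these.}
\label{fig:junction}
\end{figure}

\medskip\noindent\textbf{Junction gadget.}
In Figure~\ref{fig:junction} the entrances are \pt{a} and \pt{1}, and the exits
are \pt{e} and \pt{4}. The steps are those of the paths $(\pt{a},\pt{b},\pt{c},
\pt{d},\pt{e})$ and $(\pt{1},\pt{2},\pt{c},\pt{3},\pt{4})$, which meet at \pt{c}.
The table gives (i)--(iii). This gadget has no soldiers, so it may be rotated. A
junction with only one entrance and one exit connected serves as a turn.

\begin{figure}[htbp]
\centering
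\begin{minipage}{0.42\linewidth}
\begin{verbatim}
. * . . . . . . . . . . . . * .
. h o * . . . . . . . . * o 9 .
. . . g o . * . . * . o 8 . . .
. . . . 3 f . . . . 7 c . . . .
. . . S o o 4 . . d o o S . . .
. . o 2 . . e z o 6 . . b o . .
. 1 * . . . . 5 w . . . . * a .
* . . . . . * . p * . . . . . *
. . . . . . . . . o . . . . . .
. . . . . . . . . q * . . . . .
\end{verbatim}
\end{minipage}

\bigskip
\begin{tabular}{TTT@{\qquad\qquad}TTT}
\toprule
\textrm{pair} & \textrm{ends} & \textrm{flanks} &
\textrm{pair} & \textrm{ends} & \textrm{flanks}\\
\midrule
a$\,\nwarrow$ & * S & .~.~b~. & 1$\,\nearrow$ & * S & .~.~2~.\\
b$\,\nwarrow$ & * 7 & o~.~o~c & 2$\,\nearrow$ & * f & o~.~o~3\\
c$\,\swarrow$ & 8 6 & .~o~d~. & 3$\,\searrow$ & g e & .~o~4~.\\
d$\,\swarrow$ & 7 5 & o~.~z~w & 4$\,\searrow$ & f w & o~.~o~5\\
w$\,\nwarrow$ & * 4 & .~p~e~. & 5$\,\nearrow$ & * d & .~.~6~.\\
e$\,\nwarrow$ & 5 3 & z~.~o~f & 6$\,\nearrow$ & w c & o~.~o~7\\
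f$\,\nwarrow$ & 4 * & .~o~g~. & 7$\,\nearrow$ & d * & .~o~8~.\\
f$\,\swarrow$ & * 2 & .~.~S~. & 7$\,\searrow$ & * b & .~.~S~.\\
g$\,\nwarrow$ & 3 * & o~.~h~. & 8$\,\nearrow$ & c * & o~.~9~.\\
p$\,\searrow$ & 5 * & .~w~.~q & & & \\
\bottomrule
\end{tabular}
\caption{Door gadget and its pairs.}
\label{fig:door}
\end{figure}

\medskip\noindent\textbf{Door gadget.}
See Figure~\ref{fig:door}. The door is open when \pt{z} is empty and \pt{w} is
occupied, and closed when \pt{w} is empty and \pt{z} is occupied. The traverse
path is $(\pt{1},\pt{2},\dots,\pt{9})$. Its step from \pt{4} to \pt{5} uses
\pt{z} as the leg, so it is possible exactly when the door is open.

From the control entrance \pt{a}, the avatar follows $(\pt{a},\pt{b},\pt{c},
\pt{d})$ and steps to whichever of \pt{w} and \pt{z} is occupied. Now both are
empty, and Red has two moves. If the horse on \pt{e} jumps to \pt{w}, the door is
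open, and the avatar follows $(\pt{e},\pt{f},\pt{g},\pt{h})$ to the opening exit
\pt{h}. If the horse on \pt{p} jumps to \pt{z}, the door is closed, and the
avatar steps from \pt{p} to the closing exit \pt{q}.

Thus the door is open whenever the avatar is on \pt{e}, \pt{5} or \pt{6}, and
closed whenever it is on \pt{p}. In particular, the diagonal neighbours \pt{w}
and \pt{6} never form a pair. The end \pt{w} is occupied in rows \pt{4} and
\pt{6}. The flank \pt{z} is empty in row \pt{e}, and the flank \pt{w} is empty in
row \pt{p}. With these observations the table gives (i)--(iii).

The path from \pt{a} to \pt{h} crosses the traverse path. So an open door whose
closing exit is a dead end serves as a crossover.

\begin{figure}[htbp]
\centering
\begin{minipage}{0.42\linewidth}
\begin{verbatim}
. . * . . . . . . . . . .
. . . a * . . . . . . . .
. . . . o b . . . . . . .
. . . . . * o S . . . . .
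. . . . . S c S . . . . .
. . . * 1 U M V d * . . .
. . 2 o * . . . * o e . .
3 o * 4 . R R R . g * o f
* . . . . . . . . . . . *
\end{verbatim}
\end{minipage}
\begin{tabular}{TTT}
\toprule
\textrm{pair} & \textrm{ends} & \textrm{flanks}\\
\midrule
a$\,\searrow$ & * * & .~.~b~.\\
b$\,\searrow$ & * S & o~.~S~c\\
c$\,\searrow$ & * * & S~o~d~.\\
c$\,\swarrow$ & S * & S~o~1~.\\
d$\,\searrow$ & S * & V~.~e~g\\
e$\,\searrow$ & * * & o~.~f~.\\
\bottomrule
\end{tabular}
\caption{Fork gadget. The pairs at \pt{1} and \pt{2} are mirror images of those
at \pt{d} and \pt{e}.}
\label{fig:fork}
\end{figure}

\medskip\noindent\textbf{Fork gadget.}
In Figure~\ref{fig:fork}, a black soldier starts on \pt{M}, and the posts \pt{U}
and \pt{V} are empty. The soldier is in Red's half, so it can move sideways in
both games. The avatar follows $(\pt{a},\pt{b},\pt{c})$. It can continue along
$(\pt{d},\pt{e},\pt{f})$ if \pt{V} is empty, and along $(\pt{1},\pt{2},\pt{3})$
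if \pt{U} is empty. The soldier can block either choice, but not both. The exits
are \pt{f} and \pt{3}. The avatar can also step from \pt{d} to \pt{g}, or from
\pt{1} to \pt{4}, but these two \emph{spare} nodes are dead ends. The table gives
(i)--(iii). In particular, Red cannot capture the soldier on a post.

If the soldier leaves its posts, Red captures it at once. There are three cases.

(1) It captures one of the three elephants below the posts. The rook below
recaptures.

(2) It captures the horse on \pt{d} or \pt{1}. The spare horse on \pt{g} or
\pt{4} recaptures.

(3) It moves to \pt{d} or \pt{1} while the avatar is there. The horse on \pt{e}
or \pt{2} captures it, and this is just the avatar's next step.

Afterwards both paths through the fork can still be used, and the soldier is
gone.

\medskip\noindent\textbf{Finish gadget.}
The last node of the network lies above all the others. Directly above it begins
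a column of red rooks, which runs up to the arrangement below. Here \pt{G} is the
black general, on the lower left corner of its palace. The points \pt{B} hold
black horses, and \pt{H} holds a red horse.
\begin{center}\ttfamily
\begin{tabular}{cccc}
{*} & * & B & B\\
{*} & * & G & B\\
H   & R & * & *\\
{*} & R & * & *
\end{tabular}
\end{center}
The rest of Black's half is filled with red horses. The general and the black
horses cannot move. The rooks cannot move until the avatar reaches the last node.
Red can then move them down by one point each, starting with the lowest. The last
of these moves frees the leg of \pt{H} and gives checkmate.

\subsection{EXPTIME-hardness of Xiangqi and Janggi}

\noindent\textbf{Attaching wires.}
At each port in the three figures, the two nearest steps have the same direction.
We attach a wire by extending these two steps to a longer wire. This overwrites
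some elephants next to the port. The new nodes and pivots lie in the quadrant
beyond the port. In each figure, this quadrant is at distance at least $3$, in
the maximum norm, from the pairs and nodes of the gadget other than those of the
two steps. Ends and flanks are within distance $1$ of their pair. So the analysis
of a wire and the table of the gadget together give (i)--(iii).

\medskip\noindent\textbf{Layout.}
Draw the network on a grid of polynomial size whose lines have slopes $\pm1$.
Each gadget is upright in a box, and each arc has its own grid line at each of
its ports, in the direction of that port. Arcs may cross, and an extra arc leads
from the finish to a last node above everything else. Twist each crossing, using
a bounded number of bends, so that its two arcs point $\nwarrow$ and $\nearrow$.
Replace it by a door used as a crossover. Add detours so that every arc has a
bend, and put a junction at every bend. Enlarge the drawing by a large constant
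factor.

It remains to lay a wire along each straight segment. A wire of $k$ steps in
direction $\nearrow$ can have any displacement $(k+i,2k-i)$ with $0\le i\le k$.
It can therefore drift sideways to correct the offset between two ports, while
keeping distance at least $3$ from other wires and gadgets. In particular, the
parallel wires at the ports \pt{a} and \pt{q} of a door start on diagonals whose
values of $x+y$ differ by $8$, and we let them drift apart.

The only other requirement is that the two ports of a segment agree modulo $3$:
in $x+y$ for slope $1$, and in $x-y$ for slope $-1$. Each bend has one segment of
each slope. Shifting its junction by at most one point in each coordinate gives
any prescribed residues of $x+y$ and $x-y$. So the requirements can be met one
bend after another along each arc.

Add one isolated fork, which will give Black waiting moves. Choose $n$,
polynomial in the size of the network, so that everything fits between Red's
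palace and the middle of the board, with the last node on the file of the finish
gadget's rooks. Put the red general in its palace, and fill the remaining points
of Red's half with red elephants. Set the doors, and empty the start node. This
completes the position.

\begin{lemma}\label{lem:moves}
As long as the black soldiers stay on their posts and the avatar has not reached
the last node, Red's only moves, apart from passes, are the steps described in
Section 4.2.
\end{lemma}

\begin{proof}
Use induction on the play. Conditions (i)--(iii) hold for every pair, so
Lemma~\ref{lem:pair} settles the horses and elephants. The rooks and the general
are surrounded by red pieces. A red Xiangqi soldier has not crossed the river,
and the point above each \pt{S} holds a red piece. A step changes the contents of
nodes only, and it does so as described.
\end{proof}

\begin{theorem}[Zhang \cite{zhang}]
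In $n\times n$ Xiangqi and in $n\times n$ Janggi, with endless play a draw,
deciding whether Red has a forced win in a given position (not necessarily
reachable) is EXPTIME-complete.
\end{theorem}

\begin{proof}
There are at most $2\cdot15^{n^2}$ positions, so backward induction solves either
game in exponential time. For hardness, by Proposition~\ref{prop:net}, it is
enough to show that Red wins the constructed position if and only if Red wins the
network. Turns, crossovers and spare nodes add only dead ends to Red's options.

Suppose Red wins the network. On the board, Red moves the avatar according to the
winning strategy. At a fork, Red takes an unblocked side and regards it as
Black's choice. Black can only pass or move soldiers. Whenever a soldier leaves
its posts, Red captures it as described above. This keeps every path usable, and
it can happen only once per fork. Red is never in check. Hence, unless Black
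loses earlier for lack of a move, the avatar reaches the last node and Red gives
checkmate.

Suppose Red does not win the network. Then Black has a strategy that keeps the
avatar from the finish. When the avatar arrives at the node \pt{a} of a fork,
Black moves that fork's soldier to the post that blocks the unwanted exit. This
takes at most two moves, so it is done before the avatar reaches \pt{c}. On all
other turns, Black moves the soldier of the isolated fork between \pt{U} and
\pt{M}. By Lemma~\ref{lem:moves}, Red can only pass or follow the network, and
the avatar never reaches the last node. Black is never in check and always has a
legal move, so Red does not win.
\end{proof}

\noindent\textbf{Remarks.}
The positions for the two games differ only on the points marked \pt{S}, and they
contain no cannons or advisors. If Red can win, then Red can win without
repeating a position, and Black's defence never gives check. So the reduction
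also works if a repetition is a draw, or if perpetual check loses.

\section{Conclusion}

One avatar, a junction, a door and a fork are enough to prove Xiangqi and Janggi
EXPTIME-complete, and a single construction covers both games. Like the positions
in \cite{zhang}, ours are nearly full. We have not treated positions reachable
from an opening array, move limits, or rules that forbid every repetition.

\end{document}
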